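# A Single-Letter Zero-Rate Stein's Exponent for Locally Balanced Quantum States of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties hold the halves of $n$ copies of a finite-dimensional bipartite state, and one of them may send only $o(n)$ qubits to a tester. Sreekumar, Hirche, Cheng and Berta found a single-letter Stein's exponent for this problem when the alternative is a product state. We extend their formula to a class of pairs that we call *locally balanced*. It contains every pair with a product or classically correlated alternative. It also contains every pair whose null has maximally mixed marginals, whatever the alternative. The two states may be singular and need not commute. If the support of the null lies in that of the alternative, the exponent is the sum of two local relative entropies and the negative logarithm of an operator-scaling capacity. Otherwise it is infinite. In the finite case, one classical bit per party is optimal, and an exponential strong converse holds even for interactive quantum communication assisted by any number of EPR pairs. The converse combines a rank argument with the maximum principle for subharmonic functions.

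**Index Terms.** Distributed quantum hypothesis testing, Stein's exponent, zero-rate communication, strong converse, operator scaling.

## I. Introduction

A tester who holds many copies of a quantum state can make the type II error decay at a rate given by the quantum relative entropy. If the copies are split between distant laboratories that can hardly communicate, most joint measurements are out of reach. The optimal rate, called the Stein's exponent, is then explicitly known in few cases.

Let Alice and Bob share $\rho_{AB}^{\otimes n}$ under the null and $\tilde\rho_{AB}^{\otimes n}$ under the alternative, and let Alice communicate with the tester at zero rate. The main theorem of Sreekumar, Hirche, Cheng and Berta [1] states that, for every type I error constraint $\epsilon\in(0,1)$,

$$\theta(\epsilon,\rho_{AB},\tilde\rho_A\otimes\tilde\rho_B)=\mathsf D(\rho_A\|\tilde\rho_A)+\mathsf D(\rho_B\|\tilde\rho_B).\tag{1}$$

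They leave open the exponent with quantum messages when the alternative is correlated.

We determine it for locally balanced pairs. Informally, each local system splits into a classical label, a part that may be correlated with the other side under the alternative, and a part that is uncorrelated given the label. The pair is locally balanced if, under the null, the correlated part is maximally mixed given the label. For such pairs with $\rho_{AB}\ll\tilde\rho_{AB}$, Theorem 1 gives

$$\theta(\epsilon,\rho_{AB},\tilde\rho_{AB})=\mathsf D(\rho_A\|\bar\rho_A)+\mathsf D(\rho_B\|\bar\rho_B)-\log\operatorname{cap}.$$

Here $\bar\rho_A,\bar\rho_B$ are explicit states and $\operatorname{cap}$ is a one-copy operator-scaling capacity. A product alternative has no correlated part, and (1) is recovered. At the other extreme, for a null with maximally mixed marginals only the capacity term is needed, and the alternative may be entangled and singular.

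Singular alternatives are the main difficulty. Blowing-up and reverse hypercontractivity modify the two local tests separately. This is affordable when the alternative dominates the product of the null marginals. In general, however, changing one site on one side already leads out of the support of the alternative.

Our converse stays inside that support. We first discard a subspace of exponentially small relative dimension from each party's output. After this, the effect of an invertible local operator on the test is bounded by a power of its determinant. The logarithm of such a bound is harmonic along holomorphic families, so the maximum principle carries tightness at the null over to other states.

The argument is asymptotic and does not reproduce the finite-blocklength bound of [1, Lemma 11]. We do not determine the finite exponents of pairs that are not locally balanced.

### A. Related Work

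Hypothesis testing under a rate constraint goes back to Ahlswede and Csiszár [2]. At zero rate, Han [3] proposed a one-bit scheme, and Shalaby and Papamarcou [4] proved it optimal for strictly positive alternatives. See [5] for refinements and remarks on the support condition, and [6] for interaction. The obstacle created by zeros also appears in the same-set hitting problem of Hązła, Holenstein and Mossel [7].

The closest quantum work is [1]. Besides (1), it gives multi-letter formulas for classical messages, with a strong converse under a commutativity condition together with $\rho_A\otimes\rho_B\ll\tilde\rho_{AB}$. Cheng, Datta and Rouzé [8] treat testing against independence for classical-quantum states at positive rate. The recent blowing-up lemma of Beigi and Tomamichel [9] concerns channel codes and is not used here.

Several of our ingredients have earlier sources. The local decomposition is of the type studied by Koashi and Imoto [10]. Operator capacity is due to Gurvits [11], and the scaling arguments follow the pattern of Kempf and Ness [12]. Lemma 10 is a crude finite-matrix version of a determinant formula of Mai and Speicher [13], and we deduce it from a theorem of Franks and Walter [14]. The trimming step was suggested by the rank bound for Sperner capacity [15]. We also use the tensorization argument for quantum maximal correlation [16].

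Section II describes the model and Section III states the results. Section IV and the appendices contain the proofs, and Section V lists open questions.

### B. Notation

All spaces are finite dimensional and logarithms are natural. We write $\mathcal L(A)$ for the operators on $A$, $\mathsf M_d$ for $\mathcal L(\mathbb C^d)$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The relation $\rho\ll\sigma$ is inclusion of supports, or equivalently $\rho\le C\sigma$ for some $C$. The standard maximally entangled state on $\mathbb C^d\otimes\mathbb C^d$ is $\Phi_d$. For $M\in\mathsf M_d$ we put $|M\rangle=(M\otimes I)|\Phi_d\rangle$. Positive constants $c,C$ never depend on $n$.

## II. Problem Formulation

We use the model of [1], with hypotheses

$$\mathsf H_0:\ \rho_{AB}^{\otimes n},\qquad \mathsf H_1:\ \tilde\rho_{AB}^{\otimes n}.$$

Alice and Bob apply channels $A^n\to W_n$ and $B^n\to V_n$, where $\log|W_n|=o(n)$. The tester makes a binary measurement on $W_nV_n$. Let $\alpha_n,\beta_n$ be the type I and type II error probabilities, and let $\bar\beta_n(\epsilon)$ be the least $\beta_n$ subject to $\alpha_n\le\epsilon$. The Stein's exponent is

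$$\theta(\epsilon,\rho_{AB},\tilde\rho_{AB})=\lim_{n\to\infty}-\tfrac1n\log\bar\beta_n(\epsilon).$$

We write $\theta_{\mathsf C}$ when Alice's message must be classical.

Our converse covers more protocols. In an *assisted protocol of cost $q$*, Alice and Bob also share a maximally entangled state $\chi$ of any finite dimension. They exchange $q$ qubits in total, in any fixed number of rounds, and then one of them decides. Merging Bob with the tester shows that this includes the model above.

Dilate all local operations to isometries, and insert $|0\rangle\langle0|+|1\rangle\langle1|$ on each transmitted qubit. As observed by Yao and Kremer [17], [18], the probability of accepting $\mathsf H_0$ on a state $Z^{\otimes n}$ then takes the form

$$L[Z]:=\operatorname{Tr}\big[L(Z^{\otimes n}\otimes\chi)L^\dagger\big],\qquad L=\sum_{j=1}^{J}a_j\otimes b_j,\tag{2}$$

with $J=2^q$ and local contractions $a_j,b_j$.

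### A. Existing Results

For probability distributions with $\tilde p_{XY}>0$, the exponent is [3], [4]

$$\theta^\star_{\mathsf{ZRC}}(p_{XY},\tilde p_{XY})=\min\{\mathsf D(\hat p_{XY}\|\tilde p_{XY}):\hat p_X=p_X,\ \hat p_Y=p_Y\}.$$

Its direct analogue with quantum relative entropy can be strictly larger than $\theta_{\mathsf C}$ [1, Proposition 7]. The formula below generalizes the dual of this minimization.

## III. Main Results

A *splitting* of $\tilde\rho_{AB}$ consists of orthogonal decompositions $A=\bigoplus_xA_x\otimes A'_x$ and $B=\bigoplus_yB_y\otimes B'_y$ such that

$$\tilde\rho_{AB}=\bigoplus_{x,y}\sigma_{xy}\otimes\mu_x\otimes\nu_y.$$

Here $\sigma_{xy}\ge0$ acts on $A_xB_y$, and $\mu_x,\nu_y$ are states on $A'_x,B'_y$. The *trivial* splitting, with one block on each side and one-dimensional primed factors, always exists.

Let $\Pi_x$ project onto $A_x\otimes A'_x$, and set

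$$\rho^A_x=\operatorname{Tr}_{A'_x}[\Pi_x\rho_A\Pi_x],\qquad\bar\rho_A=\bigoplus_x\rho_x^A\otimes\mu_x.$$

Define $\Pi_y,\rho^B_y,\bar\rho_B$ in the same way. The pair $(\rho_{AB},\tilde\rho_{AB})$ is **locally balanced** if, for some splitting, every $\rho^A_x$ and every $\rho_y^B$ is a multiple of the identity, possibly zero. For such a splitting, define

$$\begin{aligned}\theta^\star={}&\mathsf D(\rho_A\|\bar\rho_A)+\mathsf D(\rho_B\|\bar\rho_B)\\&+\sup_{G_x,H_y}\Big\{\sum_x\operatorname{Tr}[\rho_x^AG_x]+\sum_y\operatorname{Tr}[\rho^B_yH_y]-\log\sum_{x,y}\operatorname{Tr}\big[\sigma_{xy}(e^{G_x}\otimes e^{H_y})\big]\Big\},\end{aligned}\tag{3}$$

where $G_x,H_y$ range over Hermitian operators on $A_x,B_y$.

**Theorem 1** (Single-letter exponent for locally balanced pairs). *Let $(\rho_{AB},\tilde\rho_{AB})$ be locally balanced and let $\epsilon\in(0,1)$.*

*(i) If $\rho_{AB}\not\ll\tilde\rho_{AB}$, then $\theta(\epsilon,\rho_{AB},\tilde\rho_{AB})=\infty$.*

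*(ii) If $\rho_{AB}\ll\tilde\rho_{AB}$, then*

$$\theta(\epsilon,\rho_{AB},\tilde\rho_{AB})=\theta_{\mathsf C}(\epsilon,\rho_{AB},\tilde\rho_{AB})=\theta^\star<\infty,$$

*and one classical bit from each party suffices.*

*(iii) If $\rho_{AB}\ll\tilde\rho_{AB}$ and $E>\theta^\star$, there is $\delta>0$ such that, for all large $n$, every assisted protocol of cost at most $\delta n$ with $\beta_n\le e^{-nE}$ has $1-\alpha_n\le e^{-\delta n}$.*

Part (i) is elementary and holds for all pairs. The substance is the converse (iii). It shows that, for locally balanced pairs, zero-rate quantum communication either makes the exponent infinite or gives no advantage over single bits.

The first consequence places no structural condition on the alternative.

**Corollary 2** (Maximally mixed null marginals). *Let $\rho_A,\rho_B$ be maximally mixed and $\rho_{AB}\ll\tilde\rho_{AB}$. For every $\epsilon\in(0,1)$,*

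$$\theta=\theta_{\mathsf C}=-\log\inf\big\{\operatorname{Tr}[\tilde\rho_{AB}(X\otimes Y)]:X,Y>0,\ \det X=\det Y=1\big\}.\tag{4}$$

*This vanishes if and only if $\tilde\rho_A,\tilde\rho_B$ are maximally mixed. If $\tilde\rho_{AB}=(\mathcal N\otimes\mathrm{id})(\Phi_d)$ for a completely positive map $\mathcal N$ on $\mathsf M_d$, then*

$$\theta=-\frac1d\log\inf_{X>0}\frac{\det\mathcal N(X)}{\det X}.\tag{5}$$

The infimum in (5) is Gurvits' capacity of $\mathcal N$, which can be approximated in polynomial time [19].

The second consequence places no structural condition on the null.

**Corollary 3** (Classically correlated alternatives). *Let $\{\Pi_x\},\{\Pi_y\}$ be projective measurements on $A,B$, and let $\tilde\rho_{AB}=\sum_{x,y}\tilde p_{XY}(x,y)\,\mu_x\otimes\nu_y$ with states $\mu_x\ll\Pi_x$ and $\nu_y\ll\Pi_y$. Let $\rho_{AB}\ll\tilde\rho_{AB}$ have outcome distribution $p_{XY}$. For every $\epsilon\in(0,1)$,*

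$$\theta=\theta_{\mathsf C}=\mathsf D\Big(\rho_A\Big\|\sum_xp_X(x)\mu_x\Big)+\mathsf D\Big(\rho_B\Big\|\sum_yp_Y(y)\nu_y\Big)+\theta^\star_{\mathsf{ZRC}}(p_{XY},\tilde p_{XY}).$$

The distribution $\tilde p_{XY}$ may have zeros. With one outcome on each side, this corollary and Theorem 1(i) give (1).

**Example 4** (Singular entangled hypotheses). Let $\rho_{AB}=\Phi_2$ and $\mathcal N(X)=(1-t)X+t\operatorname{Tr}[X]\,|0\rangle\langle0|$, with $0<t<1$. The corresponding alternative is entangled and has rank three. We have

$$\det\mathcal N(X)=(1-t)^2\det X+t(1-t)X_{11}\operatorname{Tr}X.$$

Moreover $X_{11}\operatorname{Tr}X\ge\det X$, and the ratio tends to one for $X=\operatorname{diag}(s,1/s)$ as $s\to\infty$. Hence $\theta=-\frac12\log(1-t)$, whereas the right side of (1) equals $-\frac12\log(1-t^2)$.

If instead $\mathcal N$ is any unital channel whose Kraus operators have the identity in their span, then $\theta=0$ for the null $\Phi_d$. This holds however small the rank of the alternative is.

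**Remark 5** (Some hypothesis is needed). Take non-commuting full-rank qubit states $\rho_A,\mu$. Let $\rho_{AB}=\rho_A\otimes I/2$ and $\tilde\rho_{AB}=(1-s)\mu\otimes I/2+s\Phi_2$. For $s>0$ the alternative is classical on neither side, so it has only the trivial splitting. As $s\to0$, expression (3) tends to the measured relative entropy of $\rho_A$ and $\mu$, which is strictly less than $\mathsf D(\rho_A\|\mu)$ [20]. But Alice alone achieves $\mathsf D(\rho_A\|\tilde\rho_A)$, which tends to $\mathsf D(\rho_A\|\mu)$. Thus (3) is not the exponent for all pairs.

## IV. Proofs

We first reduce Theorem 1 to Proposition 6, and then prove the proposition. The lemmas used along the way are proved in Section IV-D and the appendices.

### A. Proof of Theorem 1

For (i), both parties forward a fixed number of copies. The tester measures the support projector of $\tilde\rho_{AB}$ on each and accepts if some outcome falls in the kernel. Then $\beta_n=0$, and $\alpha_n\le\epsilon$ if enough copies are sent.

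From now on assume $\rho_{AB}\ll\tilde\rho_{AB}$. Put $\mu=\bigoplus_xI\otimes\mu_x$ and $\varrho=\bigoplus_x\rho_x^A\otimes I$, and define

$$\mathcal S(a)=\bigoplus_x\operatorname{Tr}_{A'_x}[\Pi_xa\Pi_x]\otimes I,\qquad\mathcal E(a)=\mathcal S(\mu^{1/2}a\mu^{1/2}).$$

The map $\mathcal E$ is unital and completely positive, and is a bimodule map over its range $\bigoplus_x\mathcal L(A_x)\otimes I$. For all $T$ and $a$,

$$\operatorname{Tr}[\tilde\rho_{AB}T]=\operatorname{Tr}[\tilde\rho_{AB}(\mathcal E\otimes\mathrm{id})(T)],\qquad\operatorname{Tr}[\bar\rho_Aa]=\operatorname{Tr}[\rho_A\mathcal E(a)].\tag{6}$$

Also $\mathcal S(\rho_A)=\varrho$ and $\bar\rho_A=\varrho\mu=\mu\varrho$. Since $\rho_A\ll\varrho$ and $\rho_A\ll\tilde\rho_A\ll\mu$, the quantity $D_A:=\mathsf D(\rho_A\|\bar\rho_A)$ is finite. The same applies to Bob and $D_B:=\mathsf D(\rho_B\|\bar\rho_B)$.

**Achievability:** We use nested typical projectors, as in [1], [21]. Fix $G_x,H_y$ and $\delta>0$. Let $G=\bigoplus_xG_x\otimes I$ and write $\langle\cdot\rangle=\operatorname{Tr}[\rho_A\,\cdot\,]$. Consider the spectral projectors

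$$\begin{aligned}P_1&=\{\rho_A^{\otimes n}\ge e^{n(\langle\log\rho_A\rangle-\delta)}\},&P_2&=\{\mu^{\otimes n}\le e^{n(\langle\log\mu\rangle+\delta)}\},\\P_3&=\{\varrho^{\otimes n}\le e^{n(\langle\log\varrho\rangle+\delta)}\},&P_4&=\{(e^G)^{\otimes n}\ge e^{n(\langle G\rangle-\delta)}\}.\end{aligned}$$

By the law of large numbers, $\|(I-P_i)(\rho_A^{\otimes n})^{1/2}\|_2\to0$ for each $i$. Hence Alice's test $T_A=P_4P_3P_2P_1P_2P_3P_4$ accepts the null with probability tending to one.

In each block, $(\mu^{\otimes n})^{1/2}P_2$ acts only on the factors traced out by $\mathcal S^{\otimes n}$. Therefore

$$\mathcal E^{\otimes n}(P_2P_1P_2)\le e^{n(\langle\log\mu\rangle+\delta)}\mathcal S^{\otimes n}(P_1)\le e^{n(\langle\log\mu-\log\rho_A\rangle+2\delta)}\varrho^{\otimes n}.$$

The projectors $P_3,P_4$ lie in the range of $\mathcal E^{\otimes n}$, so

$$\mathcal E^{\otimes n}(T_A)\le e^{-n(D_A-3\delta)}P_4\le e^{-n(D_A+\langle G\rangle-4\delta)}(e^G)^{\otimes n}.$$

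Bob does likewise, and the tester accepts if both report acceptance. The union bound gives $\alpha_n\to0$. By (6), the type II exponent is at least $D_A+D_B-8\delta$ plus the expression in braces in (3). Thus $\theta^\star$ is achievable. In particular, $\theta^\star\le\mathsf D(\rho_{AB}\|\tilde\rho_{AB})<\infty$.

**Converse:** We first set up an auxiliary problem. A *block algebra* is an algebra $\mathcal A=\bigoplus_x\mathcal L(A_x)$ acting on $\bigoplus_xA_x$. For block algebras $\mathcal A,\mathcal B$, call a state $\rho\in\mathcal A\otimes\mathcal B$ *balanced* if its marginals are invertible and central. These marginals define faithful tracial states $\tau_A,\tau_B$.

A *filter* is an operator $g=g_A\otimes g_B$ with invertible $g_A\in\mathcal A$ and $g_B\in\mathcal B$. Put

$$\Delta(g_A)=e^{\tau_A(\log|g_A|)}=\prod_x|\det g_{A,x}|^{\lambda_x},$$

where $\lambda_x$ is the eigenvalue of the marginal on $A_x$. Define $\Delta(g_B)$ likewise, and let $\Delta(g)=\Delta(g_A)\Delta(g_B)$. For $0\le\sigma\in\mathcal A\otimes\mathcal B$, set

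$$\operatorname{cap}_\rho(\sigma)=\inf_g\ \operatorname{Tr}[g\sigma g^\dagger]/\Delta(g)^2.$$

This depends on $\rho$ only through its marginals, and is monotone in $\sigma$. Multiplicativity of $\Delta$ and Jensen's inequality give

$$\operatorname{cap}_\rho(g\sigma g^\dagger)=\Delta(g)^2\operatorname{cap}_\rho(\sigma),\qquad\operatorname{cap}_\rho(\omega)=1\tag{7}$$

for every filter $g$ and every state $\omega$ with the marginals of $\rho$.

A *test sequence* assigns, to each $n$ in an infinite set, the following data:

- a balanced auxiliary state $\chi_n$ on arbitrary block algebras $\mathcal A_n^0\otimes\mathcal B^0_n$;
- an operator $L_n=\sum_{j\le J_n}a_j\otimes b_j$, with $a_j\in\mathcal A^{\otimes n}\otimes\mathcal A^0_n$ and $b_j\in\mathcal B^{\otimes n}\otimes\mathcal B_n^0$.

We require $J_n$ and all $\|a_j\|,\|b_j\|$ to be at most $e^{o(n)}$. Define $L_n[Z]$ by (2) for every $Z\in\mathcal A\otimes\mathcal B$. The sequence *attains* $E\in\mathbb R$ for $(\rho,\sigma)$ if

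$$L_n[\rho]\ge e^{-o(n)},\qquad L_n[\sigma]\le e^{-nE+o(n)}.$$

Let $\mathsf E(\rho,\sigma)$ be the supremum of the attained values.

**Proposition 6** (Converse for balanced states). *If $\rho$ is balanced and $\rho\ll\sigma$, then $\mathsf E(\rho,\sigma)\le-\log\operatorname{cap}_\rho(\sigma)$.*

To apply this, keep only the labels with $\rho_x^A\ne0$ and $\rho_y^B\neq0$, and put

$$\rho^\circ=\bigoplus_{x,y}\operatorname{Tr}_{A'_xB'_y}[(\Pi_x\otimes\Pi_y)\rho_{AB}(\Pi_x\otimes\Pi_y)],\qquad\sigma^\circ=\bigoplus_{x,y}\sigma_{xy}.$$

Then $\rho^\circ$ is balanced and $\rho^\circ\ll\sigma^\circ$. Sending $G_x,H_y$ to $-\infty$ on the discarded labels in (3) shows that

$$D_A+D_B-\log\operatorname{cap}_{\rho^\circ}(\sigma^\circ)\le\theta^\star.\tag{8}$$

**Lemma 7** (Removing the local parts). *Suppose that, for infinitely many $n$, there are assisted protocols of cost $o(n)$ with $1-\alpha_n\ge e^{-o(n)}$ and $\beta_n\le e^{-nE}$. Then $\mathsf E(\rho^\circ,\sigma^\circ)\ge E-D_A-D_B$.*

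If (iii) failed for some $E>\theta^\star$, letting $\delta\to0$ would produce protocols as in Lemma 7. Proposition 6 and (8) would then give $E\le\theta^\star$, a contradiction. This proves (iii), and with it the converse in (ii). ∎

### B. Proof of Proposition 6

We use five lemmas. Identity factors on auxiliary systems are suppressed.

**Lemma 8** (Trimming). *Let $\rho$ be balanced and let a test sequence satisfy $L_n[\rho]\ge e^{-o(n)}$. There are projectors $X_n,Y_n$ in the two local algebras such that $\tilde L_n=(X_n\otimes Y_n)L_n$ satisfies $\tilde L_n[\rho]\ge e^{-o(n)}$ and*

$$\|X_na_jg_A^{\otimes n}\|\le e^{o(n)}\Delta(g_A)^n,\qquad\|Y_nb_jg_B^{\otimes n}\|\le e^{o(n)}\Delta(g_B)^n.\tag{9}$$

*These bounds are uniform in $j$ and over compact sets of invertible $g_A,g_B$.*

Note that $\tilde L_n[Z]\le L_n[Z]$ for all $Z\ge0$.

**Lemma 9** (Maximum principle). *Let $U\subset\mathbb C$ be open and connected, let $h$ be harmonic on $U$, and let $f_n$ be polynomials with values in finite-dimensional Hilbert spaces. Put $v_n=\frac1n\log\|f_n\|-h$. Suppose $v_n\le o(1)$ uniformly on compact subsets of $U$, and $v_n(z_0)\ge-o(1)$ for some $z_0\in U$. Then $\sup_Ov_n\ge-o(1)$ for every open disc $O\subset U$.*

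In the next lemma, $\operatorname{cap}$ and $\Delta$ refer to maximally mixed marginals, and $\operatorname{Tr}_{\rm anc}$ traces out both factors $\mathbb C^r$.

**Lemma 10** (Large determinants). *Let $0\le\sigma\in\mathsf M_d\otimes\mathsf M_d$ have $\operatorname{cap}(\sigma)>0$. For every $m\geq1$ there are $r$ and $M\in\mathsf M_{d^m}\otimes\mathsf M_r$ with*

$$\operatorname{Tr}_{\rm anc}|M\rangle\langle M|\le\sigma^{\otimes m},\qquad\Delta(M)^2\ge\operatorname{cap}(\sigma)^m/12.$$

Write $\|a\|_\tau^2=\tau(a^\dagger a)$. Call $Z\in\mathcal A\otimes\mathcal B$ *contractive* if

$$|\operatorname{Tr}[Z(a^\dagger\otimes b)]|\le\|a\|_{\tau_A}\|b\|_{\tau_B}\qquad\text{for all }a\in\mathcal A,\ b\in\mathcal B.$$

By Cauchy–Schwarz, a balanced state is contractive for its own traces. Contractivity passes to tensor products, because a tensor product of Hilbert space contractions is a contraction.

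**Lemma 11** (Scaling). *Let $\omega$ be balanced, with support projector $P$.*

*(a) If $0\le\zeta\in\mathcal A\otimes\mathcal B$ has support projector $P$, then $g\zeta g^\dagger$ has the marginals of $\omega$ for some filter $g$.*

*(b) For $Z$ near $\omega$ in $P(\mathcal A\otimes\mathcal B)P$, there is a filter $k(Z)$ such that $k(Z)Zk(Z)$ is contractive and has the marginals of $\omega$. The factors of $k(Z)$ are holomorphic in $Z$, and are Hermitian when $Z$ is.*

*(c) There is an affine space $\mathcal T\ni(\omega_A,\omega_B)$ of pairs of central Hermitian unit-trace operators, in which the pairs with rational eigenvalues are dense. Every $t\in\mathcal T$ near $(\omega_A,\omega_B)$ is the pair of marginals of $g\omega g^\dagger$, for a filter $g$ whose factors tend to $I$ as $t\to(\omega_A,\omega_B)$.*

**Lemma 12** (Change of null). *Let $\rho,\rho'$ be balanced with the same marginals. If $\rho\ll\sigma$ and $\rho'\ll g\rho g^\dagger$ for a filter $g$, then*

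$$\mathsf E(\rho,\sigma)\le\mathsf E(\rho',g\sigma g^\dagger)+2\log\Delta(g).$$

We also need to *enlarge* the algebras. Embed $\mathcal A,\mathcal B$ unitally in larger block algebras, with faithful traces $\hat\tau_A,\hat\tau_B$ extending $\tau_A,\tau_B$. Let $\mathcal R_A,\mathcal R_B$ be the conditional expectations preserving these traces. Define $\hat Z$ by

$$\operatorname{Tr}[\hat ZT]=\operatorname{Tr}[Z(\mathcal R_A\otimes\mathcal R_B)(T)].$$

Then $\hat\rho$ is balanced and $\hat\rho\ll\hat\sigma$. Test sequences keep their values, so $\mathsf E(\rho,\sigma)\le\mathsf E(\hat\rho,\hat\sigma)$. Operator concavity gives $\tau(\log\mathcal R(T))\ge\hat\tau(\log T)$ for $T>0$, so $\operatorname{cap}_{\hat\rho}(\hat\sigma)\ge\operatorname{cap}_\rho(\sigma)$. Hence the proposition for $(\hat\rho,\hat\sigma)$ implies it for $(\rho,\sigma)$.

**Step 1: $\rho=\Phi_d$.** Take a sequence attaining $E$. Since $\sigma\ge c\Phi_d$, its capacity is positive. Fix $m$ and take $r,M$ from Lemma 10.

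Move $n\bmod m$ sites into the auxiliary system, in the state $\Phi_d$. This increases $L_n[\sigma]$ by at most a constant factor. Group the other sites into $\ell=\lfloor n/m\rfloor$ blocks. Adjoin $\mathbb C^r$ to both sides of each block, and let the test act there as the identity. Trim the resulting sequence with respect to $\Phi_{d^mr}$, obtaining $\tilde L_\ell$.

Put $M_z=(1-z)M+zI$ and

$$f_\ell(z)=\tilde L_\ell\big(|M_z\rangle^{\otimes\ell}\otimes\chi^{1/2}\big),$$

where $\chi$ is the auxiliary state. The set $U=\{z:\det M_z\ne0\}$ is the plane minus finitely many points, so it is connected. It contains $0$ and $1$, and $h(z)=\log\Delta(M_z)$ is harmonic on it. By (9),

$$\|f_\ell(z)\|_2\le\|\tilde L_\ell(M_z\otimes I)^{\otimes\ell}\|\le e^{\ell h(z)+o(\ell)}$$

locally uniformly on $U$. At $z=1$ we have $h(1)=0$ and $\|f_\ell(1)\|_2\ge e^{-o(\ell)}$, so Lemma 9 applies.

On the other hand,

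$$|M_z\rangle\langle M_z|\le(|1-z|+|z|)\big(|1-z|\,|M\rangle\langle M|+|z|\,\Phi_{d^mr}\big).$$

For $|z|<\eta\le1$ this gives $\operatorname{Tr}_{\rm anc}|M_z\rangle\langle M_z|\le(1+C\eta)\sigma^{\otimes m}$, with $C$ independent of $\eta$. The untrimmed test ignores the ancillas, so

$$\|f_\ell(z)\|_2^2\le(1+C\eta)^\ell e^{-\ell mE+o(\ell)}\qquad(|z|<\eta).$$

Apply Lemma 9 to this disc and let $\eta\to0$. We obtain

$$e^{-mE}\ge\Delta(M)^2\ge\operatorname{cap}(\sigma)^m/12.$$

Letting $m\to\infty$ gives $E\le-\log\operatorname{cap}(\sigma)$.

**Step 2: marginals with rational eigenvalues.** Let $d$ be a common denominator for both marginals. Repeating block $x$ exactly $d\lambda_x$ times embeds $\mathcal A$ in $\mathsf M_d$, and the normalized trace extends $\tau_A$. Do the same for $\mathcal B$. By enlargement, we may assume $\mathcal A=\mathcal B=\mathsf M_d$.

Apply Lemma 10 to $\rho$ with $m=1$, obtaining an invertible $M\in\mathsf M_{dr}$. Enlarge once more, to $\mathsf M_d\otimes\mathsf M_r$. Then $|M\rangle$ lies in the support of $\hat\rho=\rho\otimes I/r^2$. For $g=M^{-1}\otimes I$ we thus have $\Phi_{dr}\ll g\hat\rho g^\dagger\ll g\hat\sigma g^\dagger$. Lemma 12, Step 1 and (7) give

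$$\mathsf E(\hat\rho,\hat\sigma)\le-\log\operatorname{cap}(g\hat\sigma g^\dagger)+2\log\Delta(g)=-\log\operatorname{cap}(\hat\sigma).$$

**Step 3: the general case.** Apply Lemma 11(c) to $\rho$, and call its pair of marginals $t=(t_A,t_B)$. For small $\delta>0$, choose a rational $t_0\in\mathcal T$ within $\delta^2$ of $t$. Define $t_1\in\mathcal T$ by $t=(1-\delta)t_0+\delta t_1$, so that $t_1$ is within $\delta$ of $t$. Let $\rho_i=g_i\rho g_i^\dagger$ have marginals $t_i$, where $g_i\to I$ as $\delta\to0$.

Embed $\mathcal A$ diagonally in $\mathcal A\oplus\mathcal A$, with the trace given by $(1-\delta)t_{0,A}\oplus\delta t_{1,A}$. The conditional expectation is

$$a_0\oplus a_1\mapsto(1-\delta)t_{0,A}t_A^{-1}a_0+\delta t_{1,A}t_A^{-1}a_1.$$

Do the same for $\mathcal B$. Let $g=(g_{0,A}\oplus g_{1,A})\otimes(g_{0,B}\oplus g_{1,B})$. Let $\rho'=(1-\delta)\rho_0\oplus\delta\rho_1$, placed on the label pairs $(0,0)$ and $(1,1)$. Then $\rho'$ has the marginals of $\hat\rho$, and $\rho'\ll g\hat\rho g^\dagger$. By Lemma 12,

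$$\mathsf E(\rho,\sigma)\le\mathsf E(\rho',g\hat\sigma g^\dagger)+2\log\Delta(g).\tag{10}$$

Moreover, with $C$ independent of $\delta$,

$$g\hat\sigma g^\dagger\ge(1-C\delta)\,g_0\sigma g_0^\dagger\oplus C^{-1}\delta^2\rho_1.\tag{11}$$

Take a sequence attaining $E'$ for $(\rho',g\hat\sigma g^\dagger)$. For $S\subset\{1,\dots,n\}$, let $L_S$ be the block of $L_n$ with labels $(1,1)$ on $S$ and $(0,0)$ elsewhere. Regard it as a test on $S^c$ with auxiliary state $\rho_1^{\otimes S}\otimes\chi_n$.

Then $L_n[\rho']$ is the mean of $L_S[\rho_0]$ when each site joins $S$ independently with probability $\delta$. All these values are at most $e^{o(n)}$, and $|S|/n$ concentrates exponentially. Hence some $S$ with $|S|=\delta n+o(n)$ has $L_S[\rho_0]\ge e^{-o(n)}$. By (11),

$$L_S[g_0\sigma g_0^\dagger]\le\exp\big(-nE'+nO(\delta\log\tfrac1\delta)+o(n)\big).$$

Step 2, applied on the $(1-\delta)n+o(n)$ sites of $S^c$, now gives

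$$E'\le-(1-\delta)\log\operatorname{cap}_{\rho_0}(g_0\sigma g_0^\dagger)+O(\delta\log\tfrac1\delta).\tag{12}$$

As a function of the marginals, $\log\operatorname{cap}(\sigma)$ is an infimum of affine functions, so it is concave. It is finite near $t$ in $\mathcal T$, by $\sigma\ge c\rho$, Lemma 11(c) and (7). It is therefore continuous at $t$ within $\mathcal T$. Letting $\delta\to0$ in (10) and (12) completes the proof. ∎

### C. Proof of Corollaries 2 and 3

For Corollary 2, use the trivial splitting. The relative entropies in (3) vanish. The expression in braces is unchanged when scalars are added to $G$ and $H$, so both may be taken traceless. This gives (4).

The exponent vanishes exactly when $X=Y=I$ is optimal. Stationarity then forces the marginals of $\tilde\rho_{AB}$ to be maximally mixed, and the reverse implication is (7). For (5), write $\operatorname{Tr}[\tilde\rho_{AB}(X\otimes Y)]=\frac1d\operatorname{Tr}[X\mathcal N(Y^T)]$ and minimize over $X$ by the arithmetic–geometric mean inequality.

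For Corollary 3, take all $A_x,B_y$ one-dimensional. The Gibbs variational principle writes the last term of (3) as

$$\sup_{G,H}\min_{\hat p\ll\tilde p}\Big\{\mathsf D(\hat p\|\tilde p)+\sum_x(p_X-\hat p_X)(x)G_x+\sum_y(p_Y-\hat p_Y)(y)H_y\Big\}.$$

By the minimax theorem this equals $\theta^\star_{\mathsf{ZRC}}(p_{XY},\tilde p_{XY})$. ∎

### D. Proof of Lemmas

**1) Proof of Lemma 7.** Write each protocol as in (2). Fix $\delta>0$ and put $\gamma=e^{-n(D_A+\delta)}$. Let $\mathcal E_n$ be $\mathcal E^{\otimes n}$ tensored with the identity map on Alice's half of $\chi$.

The block matrix $\Gamma=(\mathcal E_n(a_i^\dagger a_j))_{i,j}$ is positive. Let $Q=(Q_{ij})$ be its spectral projector for eigenvalues above $\gamma$. Each $Q_{ij}$ is a contraction in the range of $\mathcal E_n$. Define

$$L^{(i)}=\sum_jQ_{ij}\otimes b_j,\qquad e_j=a_j-\sum_ia_iQ_{ij},$$

so that

$$L=\sum_i(a_i\otimes I)L^{(i)}+\sum_je_j\otimes b_j.\tag{13}$$

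Since $Q\le\Gamma/\gamma$,

$$\sum_iL^{(i)\dagger}L^{(i)}=\sum_{j,k}Q_{jk}\otimes b_j^\dagger b_k\le\gamma^{-1}(\mathcal E_n\otimes\mathrm{id})(L^\dagger L).$$

By (6), every $i$ therefore satisfies $L^{(i)}[\tilde\rho_{AB}]\le\gamma^{-1}L[\tilde\rho_{AB}]$.

Next, $\mathcal E_n(e_j^\dagger e_j)$ is a diagonal entry of $(I-Q)\Gamma(I-Q)$, so it is at most $\gamma I$. Also $\|e_j\|^2\le J$. Let $T_j$ be the operator on $A^n$ obtained by averaging $e_j^\dagger e_j/J$ over Alice's marginal of $\chi$. Then $0\le T_j\le I$, and (6) gives

$$\operatorname{Tr}[\bar\rho_A^{\otimes n}T_j]\le e^{-n(\mathsf D(\rho_A\|\bar\rho_A)+\delta)}.$$

The exponential strong converse of Ogawa and Nagaoka [22] states that every such test has $\operatorname{Tr}[\rho_A^{\otimes n}T_j]\le e^{-cn}$ for large $n$, where $c>0$ depends only on $\rho_A,\bar\rho_A,\delta$.

Multiply (13) on the right by $(\rho_{AB}^{\otimes n}\otimes\chi)^{1/2}$ and take Hilbert–Schmidt norms. The left side is at least $e^{-o(n)}$ and the second sum is exponentially small. Since $J=e^{o(n)}$, some $i$ has $L^{(i)}[\rho_{AB}]\ge e^{-o(n)}$.

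Repeat the construction on Bob's side of $L^{(i)}$, which leaves Alice's factors unchanged. All factors are now block diagonal and act trivially on the primed systems. Dropping the labels of zero null probability preserves the value under the null and does not increase the value under the alternative. The result is a test sequence attaining $E-D_A-D_B-2\delta$ for $(\rho^\circ,\sigma^\circ)$. Let $\delta\to0$. ∎

**2) Proof of Lemma 8.** Let $\tau$ be the trace defined by Alice's marginal of $\rho^{\otimes n}\otimes\chi_n$. On projectors, $\tau$ is a positively weighted sum of the ranks in the blocks. For $s\ge2$, consider the compact set

$$\mathcal K_s=\{g\in\mathcal A:\Delta(g)=1,\ \|g\|\le s,\ \|g^{-1}\|\le s\}.$$

The operators $g^{\otimes n}$ with $g\in\mathcal K_s$ are symmetric tensors, so their span has dimension $N\le(n+1)^{\dim\mathcal A}$. Choose $g_1,\dots,g_N\in\mathcal K_s$ whose tensor powers span a parallelepiped of maximal volume. By Cramer's rule, each $g^{\otimes n}$ with $g\in\mathcal K_s$ is a linear combination of the $g_i^{\otimes n}$ with coefficients of modulus at most one.

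Let $P_i$ be the spectral projector of $|g_i|^{\otimes n}$ for eigenvalues above $e^{n/s}$. The operator $\log|g_i|$ has $\tau_A$-mean zero and norm at most $\log s$. Hoeffding's inequality gives $\tau(P_i)\le e^{-c_sn}$ with $c_s>0$.

Let $I-X$ project onto the sum of the ranges of all the operators $a_jg_i^{\otimes n}P_i$. It belongs to Alice's algebra, and subadditivity of rank in each block gives

$$\tau(I-X)\le J_nNe^{-c_sn}.$$

Since $Xa_jg_i^{\otimes n}P_i=0$, we have

$$\|Xa_jg^{\otimes n}\|\le N\|a_j\|e^{n/s}\qquad(g\in\mathcal K_s).\tag{14}$$

Because $\tau$ is a trace,

$$\big\|((I-X)a_j\otimes b_j)(\rho^{\otimes n}\otimes\chi_n)^{1/2}\big\|_2^2\le\|b_j\|^2\tau(a_j^\dagger(I-X)a_j)\le\|a_j\|^2\|b_j\|^2\tau(I-X).$$

This is exponentially small. Construct $Y$ in the same way. For fixed $s$ and all large $n$, the triangle inequality gives $\tilde L_n[\rho]\ge L_n[\rho]/4$.

This remains true if $s=s_n$ tends to infinity slowly enough. After normalization by $\Delta$, any compact set of invertible elements lies in some $\mathcal K_s$. Hence (14) gives (9). ∎

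**3) Proof of Lemma 9.** The functions $v_n$ are subharmonic. Call $z\in U$ *good* if there are $z_n\to z$ with $v_n(z_n)\to0$. The point $z_0$ is good.

Let $z$ be good, and let the closed disc of radius $3R$ about $z$ lie in $U$. The mean of $v_n$ over the disc of radius $2R$ about $z_n$ is at least $v_n(z_n)$, while $v_n\le o(1)$ there. Hence $v_n\to0$ in $L^1$ on the disc of radius $R$ about $z$, and every point of that disc is good. Since $R$ can be chosen locally bounded below, the good points form an open and closed subset of $U$. So every point is good. ∎

**4) Proof of Lemma 12.** Rescaling $g$ does not change the asserted bound, so assume $\Delta(g)=1$. Take a sequence attaining $E$ for $(\rho,\sigma)$, trim it, and call the result $L_n$. We claim that

$$L_n[\zeta]\ge e^{-o(n)}\operatorname{cap}_\rho(\zeta)^n\tag{15}$$

for every $0\le\zeta\in\mathcal A\otimes\mathcal B$ with the same support as $\rho$.

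Put $\zeta_z=(1-z)\rho+z\zeta$ and $f_n(z)=L_n[\zeta_z]$. Fix $t\in[0,1]$. By Lemma 11(a), $g_t\zeta_tg_t^\dagger$ has the marginals of $\rho$ for some filter $g_t$. Apply Lemma 11(b) to this state. On a disc $U_t$ about $t$, we get holomorphic filters $k_z$ for which $Z_z=k_zg_t\zeta_zg_t^\dagger k_z$ is contractive and has the marginals of $\rho$. Then

$$f_n(z)=\operatorname{Tr}\big[(Z_z^{\otimes n}\otimes\chi_n)L''^\dagger L'\big],$$

where $L'=L_n((k_zg_t)^{-1})^{\otimes n}$ and $L''=L_n((k_z^\dagger g_t)^{-1})^{\otimes n}$.

Expand $L''^\dagger L'$ into $J_n^2$ product operators. Contractivity and (9) give, locally uniformly on $U_t$,

$$|f_n(z)|\le e^{nh_t(z)+o(n)},\qquad h_t(z)=-2\log\Delta(k_zg_t).$$

The function $h_t$ is harmonic. For $s\in U_t\cap[0,1]$ the filter $k_s$ is Hermitian, so (7) gives $h_t(s)=\log\operatorname{cap}_\rho(\zeta_s)$.

For such $s$ we can also write $\zeta_z=\zeta_s^{1/2}F_z\zeta_s^{1/2}$ with $\|F_z\|\le1+C|z-s|$. Hence

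$$|f_n(z)|\le(1+C|z-s|)^nf_n(s).$$

Suppose (15) holds for $\zeta_{s_0}$, for one $s_0\in U_t\cap[0,1]$. Lemma 9, applied to arbitrarily small discs about $s$, then shows that it holds for $\zeta_s$. It holds for $\zeta_0=\rho$, and the discs $U_t$ cover the connected set $[0,1]$. This proves (15).

Now take $\zeta=g^{-1}\rho'(g^{-1})^\dagger+\eta\rho$ with $0<\eta<1$. It has the support of $\rho$, and its capacity is at least one. Expanding the tensor power in (15) gives

$$\sum_{S\subset\{1,\dots,n\}}\eta^{|S|}L_S[\rho']\ge e^{-o(n)}.$$

Here $L_S=L_n(g^{-1})^{\otimes S^c}$ is regarded as a test on $S^c$ with auxiliary state $\rho^{\otimes S}\otimes\chi_n$. Since $L_S=L_n(g^{-1})^{\otimes n}g^{\otimes S}$, (9) bounds its factors by $e^{o(n)}C^{|S|}$.

Given $\delta\in(0,\frac12)$, choose $\eta$ so small that the terms with $|S|>\delta n$ contribute at most $e^{-n}$ for large $n$. Then some $S$ with $|S|\le\delta n$ has $L_S[\rho']\ge e^{-nh_b(\delta)-o(n)}$, where $h_b$ is the binary entropy. Letting $\delta\to0$ slowly with $n$, we find sets with $|S|=o(n)$ and $L_S[\rho']\ge e^{-o(n)}$.

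The corresponding $L_S$ form a test sequence. Finally, $\rho\le C\sigma$ gives

$$L_S[g\sigma g^\dagger]\le C^{|S|}L_n[\sigma]\le e^{-nE+o(n)}.$$

This sequence therefore attains $E$ for $(\rho',g\sigma g^\dagger)$. ∎

## V. Concluding Remarks

We determined the zero-rate Stein's exponent of every locally balanced pair, with no rank assumption. When it is finite, quantum messages, interaction and shared EPR pairs do not increase it. For nulls with maximally mixed marginals, the result gives an operational meaning to Gurvits' capacity.

Balance is essential to the trimming step, where it ensures that a subspace of small relative dimension has small probability under the null. Without balance, we do not know whether equal marginals and $\rho_{AB}\ll\tilde\rho_{AB}$ always force the exponent to vanish. Our proof also gives no explicit value for $\delta$ in Theorem 1(iii). The exact strong converse exponent and the second-order term for locally balanced pairs remain to be found.

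## Appendix A: Proof of Lemma 10

We use the following result [14, Theorem 1.1]. Let a connected complex reductive group act rationally on a finite-dimensional Hilbert space, with a maximal compact subgroup acting unitarily. If $\Pi_N$ projects onto the invariant vectors in the $N$-th tensor power, then every vector $v$ satisfies

$$\limsup_{N\to\infty}\|\Pi_Nv^{\otimes N}\|^{1/N}=\inf_g\|gv\|.$$

First let $\omega$ be a state on $\mathbb C^D\otimes\mathbb C^D$ with maximally mixed marginals. Let $Q$ project onto the $SL_D$-invariant vectors of $(\mathbb C^D)^{\otimes N}$. Apply the cited theorem to $SL_D\times SL_D$ and a purification of $\omega$. By (7),

$$\operatorname{Tr}[\omega^{\otimes N}(Q\otimes Q)]\ge2^{-N}$$

for infinitely many $N$. Each such $N$ has the form $Dr$, since otherwise $Q=0$.

Let $\xi\in\mathbb C^{D^2}\otimes\mathbb C^{r^2}$ have independent centered circular complex Gaussian entries of variance $r^{-2}$. Define $M\in\mathsf M_D\otimes\mathsf M_r$ by $|M\rangle=(\omega^{1/2}\otimes I)\xi$. With $\Gamma=\operatorname{Tr}_{\rm anc}\xi\xi^\dagger$, we have $\operatorname{Tr}_{\rm anc}|M\rangle\langle M|\le\|\Gamma\|\,\omega$.

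Let $\psi$ be a real antisymmetric unit vector in $(\mathbb C^N)^{\otimes N}$. Then

$$\langle\psi\otimes\psi|\big(|M\rangle^{\otimes N}\big)=N^{-N/2}\det M.$$

The reduced state of $\psi$ on $(\mathbb C^D)^{\otimes N}$ is supported in the range of $Q$ and commutes with permutations. By Schur–Weyl duality that range is an irreducible representation of the symmetric group. So the reduced state is $Q/\operatorname{Tr}Q$.

By Wick's formula, $\mathbb E(|M\rangle\langle M|)^{\otimes N}$ equals $N!\,(\omega\otimes I/r^2)^{\otimes N}$ times the symmetric projector. Since $\psi\otimes\psi$ is symmetric and $\operatorname{Tr}Q\le D^N$,

$$\mathbb E|\det M|^2=\frac{N^NN!}{r^{2N}(\operatorname{Tr}Q)^2}\operatorname{Tr}[\omega^{\otimes N}(Q\otimes Q)]\ge\frac{N!}{N^N}2^{-N}\ge(2e)^{-N}.$$

The quantity $\|\Gamma\|^{1/2}$ is the norm of a $D^2\times r^2$ Gaussian matrix, and its mean tends to one as $r\to\infty$. Gaussian concentration bounds its $L^{2N}$ norm by that mean plus $C\sqrt N/r$. Hence $\mathbb E\|\Gamma\|^N\le2^N$ for large $r$.

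It follows that some nonzero realization has $|\det M|^{2/N}\ge\|\Gamma\|/(4e)$. Rescaling it gives a vector $\xi$ with $\Gamma\le I$ and $\Delta(M)^2\ge1/(4e)>1/12$.

Now let $\sigma$ be as in the lemma. Choose filters $g_k$ with factors in $SL_d$ such that $\sigma_k=g_k\sigma g_k^\dagger$ has trace tending to $\operatorname{cap}(\sigma)$. Along a subsequence, $\sigma_k\to\operatorname{cap}(\sigma)\,\omega_1$ for a state $\omega_1$. No such filter decreases the trace of $\omega_1$, so by stationarity its marginals are maximally mixed.

Take $\xi$ as above for $\omega=\omega_1^{\otimes m}$, and put

$$|M_k\rangle=\big((g_k^{-1}\sigma_k^{1/2})^{\otimes m}\otimes I\big)\xi.$$

Then $\operatorname{Tr}_{\rm anc}|M_k\rangle\langle M_k|\le\sigma^{\otimes m}$. The filters $g_k$ do not affect the determinant, so $\Delta(M_k)^2$ converges to a limit of at least $\operatorname{cap}(\sigma)^m/(4e)$. Any large $k$ gives the claim. ∎

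## Appendix B: Proof of Lemma 11

Write $K_{c,c'}=c\otimes I-I\otimes c'$ and

$$\mathcal C=\{(c,c')\in\mathcal A\oplus\mathcal B:K_{c,c'}\,\omega=0\}.$$

For all $c,c'$,

$$\|K_{c,c'}\,\omega^{1/2}\|_2^2=\|c\|_{\tau_A}^2+\|c'\|_{\tau_B}^2-2\operatorname{Re}\operatorname{Tr}[\omega(c^\dagger\otimes c')].\tag{16}$$

By traciality, the right side is unchanged when $c,c'$ are replaced by their adjoints. So $\mathcal C$ is closed under adjoints. Let $\mathcal C_A,\mathcal C_B$ be its coordinate projections, and let $\mathcal A_1\subset\mathcal A$ and $\mathcal B_1\subset\mathcal B$ be their commutants. Define

$$\begin{aligned}\mathcal Z&=\{Z\in\mathcal A\otimes\mathcal B:K_{c,c'}Z=ZK_{c,c'}=0\text{ for all }(c,c')\in\mathcal C\},\\\mathcal V&=\{(u_A,u_B)\in\mathcal A_1\oplus\mathcal B_1:\tau_A(u_Ac)=\tau_B(u_Bc')\text{ for all }(c,c')\in\mathcal C\}.\end{aligned}$$

Both spaces are closed under adjoints. The space $\mathcal Z$ contains $P(\mathcal A\otimes\mathcal B)P$ and is a bimodule over $\mathcal A_1\otimes\mathcal B_1$.

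Put $\pi(Z)=(\omega_A^{-1}Z_A,\omega_B^{-1}Z_B)$. For $Z\in\mathcal Z$, $(c,c')\in\mathcal C$ and $a\in\mathcal A$,

$$\operatorname{Tr}[Z(ac\otimes I)]=\operatorname{Tr}[Z(a\otimes c')]=\operatorname{Tr}[Z(ca\otimes I)],\tag{17}$$

and symmetrically for Bob. It follows that $\pi(Z)\in\mathcal V$.

For $u\in\mathcal V$, let $H_u=u_A\otimes I+I\otimes u_B$. In the inner product given by the traces, $\langle u,\pi(Z)\rangle=\operatorname{Tr}[ZH_u^\dagger]$. If $H_u\omega=0$, then $(u_A^\dagger,-u_B^\dagger)\in\mathcal C$, and the definition of $\mathcal V$ gives $\|u_A\|_{\tau_A}^2=-\|u_B\|_{\tau_B}^2$. Thus

$$H_u\omega\ne0\qquad\text{for all }0\ne u\in\mathcal V.\tag{18}$$

**Part (a):** Minimize $\operatorname{Tr}[\zeta e^{H_u}]-\operatorname{Tr}[\omega H_u]$ over Hermitian $u\in\mathcal V$. Since $\zeta\ge c\omega$ and $ce^s-s\ge|s|-C$ for real $s$, this function is at least $\operatorname{Tr}[\omega|H_u|]-C$. By (18) it is coercive, so it has a minimizer $u$.

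Its gradient at $u$ is $\pi(\zeta')-(I,I)\in\mathcal V$, where

$$\zeta'=\int_0^1e^{sH_u}\zeta e^{(1-s)H_u}\,ds\in\mathcal Z.$$

Hence $\pi(\zeta')=(I,I)$. Let $g=e^{H_u/2}$ and $w=\pi(g\zeta g)$. The first component of this equation reads

$$\int_{-1/2}^{1/2}e^{su_A}w_Ae^{-su_A}\,ds=I.$$

In an eigenbasis of $u_A$, the integral multiplies each entry of $w_A$ by a positive number, equal to one on the diagonal. So $w_A=I$, and likewise $w_B=I$.

**Part (b):** The map $\Psi(Z,u)=\pi(e^{H_u/2}Ze^{H_u/2})$ is holomorphic from $\mathcal Z\times\mathcal V$ to $\mathcal V$. Its derivative $\Psi'$ in $u$ at $(\omega,0)$ satisfies

$$\langle u,\Psi'u\rangle=\tfrac12\operatorname{Tr}[\omega(H_u^\dagger H_u+H_uH_u^\dagger)].$$

By (18), $\Psi'$ is invertible. For $(Z,w)$ near $(\omega,(I,I))$, the implicit function theorem gives a unique small solution $u(Z,w)$ of $\Psi(Z,u)=w$. It is holomorphic, and by uniqueness it is Hermitian when $Z$ and $w$ are.

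Take $w=(I,I)$, $k(Z)=e^{H_u/2}$ and $Z'=k(Z)Zk(Z)$. Then $Z'\in\mathcal Z$ has the marginals of $\omega$. By (17) and its counterpart for Bob, every $(c,c')\in\mathcal C$ satisfies

$$\operatorname{Tr}[Z'(a^\dagger\otimes c')]=\tau_A(a^\dagger c),\qquad\operatorname{Tr}[Z'(c^\dagger\otimes b)]=\tau_B(c'^\dagger b).$$

So the form $(a,b)\mapsto\operatorname{Tr}[Z'(a^\dagger\otimes b)]$ is the orthogonal direct sum of its restrictions to $\mathcal C_A\times\mathcal C_B$ and $\mathcal C_A^\perp\times\mathcal C_B^\perp$.

The first restriction is the same as for $\omega$, so it has norm at most one. For $Z'=\omega$, the second has norm strictly less than one, because by (16) a pair of unit vectors with value one would lie in $\mathcal C$. This strict inequality persists for $Z$ near $\omega$. Hence $Z'$ is contractive.

**Part (c):** Let $\mathcal T$ consist of the pairs $(t_A,t_B)$ of central Hermitian unit-trace operators with $\operatorname{Tr}[t_Ac]=\operatorname{Tr}[t_Bc']$ for all $(c,c')\in\mathcal C$. It contains $(\omega_A,\omega_B)$.

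If $(c,c')\in\mathcal C$, then $(f(c),f(c'))\in\mathcal C$ for every polynomial $f$. Since $\mathcal C$ is spanned by Hermitian pairs, it is spanned by pairs of projectors. Thus $\mathcal T$ is defined by linear equations with integer coefficients in the eigenvalues of $t_A,t_B$, and its rational points are dense.

For $t\in\mathcal T$ near $(\omega_A,\omega_B)$, the pair $w=(\omega_A^{-1}t_A,\omega_B^{-1}t_B)$ is a Hermitian element of $\mathcal V$ near $(I,I)$. The filter $g=e^{H_u/2}$ with $u=u(\omega,w)$ has the required properties. ∎
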